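# RIPPLES, SUBSTITUTES AND COMPLEMENTS IN STOCHASTIC MONOTROPIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Qualitative sensitivity analysis predicts, from the constraint matrix alone, how the solution of a monotropic program responds to its parameters. We ask which predictions survive when the matrix is fixed, the other data are random, and decisions are taken in stages. We show that the ripple multipliers are at most one on every scenario tree if and only if this is so on the ternary tree, and that three branches cannot be replaced by two. When this happens, each connected block of recourse decisions acts on earlier decisions through the pairwise differences of a set of potentials. For rational matrices the property can be recognized in time polynomial in the size of the deterministic problem, whatever the number of stages. This characterizes the fixed matrices whose multistage extensive forms are all totally unimodular. We then consider two-stage problems with independent first-stage columns and a connected recourse matrix of full row rank. There, all pairs of first-stage variables remain substitutes or complements exactly when some reversal of signs makes them all complements. As an application, placing stock at all nodes of a 2-connected network before routing it preserves unit multipliers exactly when the network is outerplanar.

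*Key words:* monotropic programming, stochastic programming, ripples, substitutes, complements, total unimodularity, elementary vectors.

**1. Introduction.** A monotropic program minimizes a separable convex function subject to linear equations. Gautier, Granot, and Zheng (1998), extending work of Granot and Veinott (1985) on networks, showed how to read its sensitivity from the elementary vectors of the constraint matrix. Ratios of their entries, the ripple multipliers, bound the response of one variable in terms of another. Their signs tell which variables are substitutes and which are complements. For unimodular matrices every multiplier is zero or one.

The applications of that theory, such as inventory, forest and currency management, are planning models in which some decisions precede the data. The stochastic version of such a model is again monotropic, but it has new elementary vectors, and these can overturn the deterministic predictions.

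For example, place supplies $y_1,\dots,y_4$, with a fixed total, at the nodes of a complete graph, and route them after learning which arcs are open. Without uncertainty this is a network flow problem. All multipliers are at most one, and any two supplies are substitutes. Now let only the arcs 12 and 34 be open in one scenario, only 13 and 24 in a second, and only the path 1–4–3–2 in a third. A unit increase in $y_1$ forces the change $(1,-1,-1,1)$. The supplies $y_1$ and $y_4$ move together, and the flow on arc 43 in the third scenario changes by two units.

This paper has three aims. The first is to determine, for every matrix and every assignment of variables to stages, whether unit multipliers survive on all scenario trees. Theorems 1 and 2 of §3 show that three branches per node always reveal a failure. They also show that there is only one way to avoid failure: each block of recourse decisions must depend on the past through differences of potentials.

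The second aim concerns signs. Under the hypotheses stated in Theorem 3, three mutual substitutes never survive two scenarios. This identifies the complete sign patterns of first-stage variables that are immune to uncertainty. We do not classify the fate of a single pair in an arbitrary problem. The proofs are in §4.

The third aim is computational. In §5 we give a polynomial recognition algorithm, although the ternary tree is exponentially large, and we treat two classes of models explicitly.

The closest earlier work is that of Kong, Schaefer, and Ahmed (2013) and Sun, Shylo, and Schaefer (2015) on totally unimodular stochastic programs. They extend total unimodularity to sets of matrices and obtain several sufficient conditions. To our knowledge, no structural description, constant bound on the number of scenarios to be tested, or polynomial multistage test was known, even for a fixed matrix. Hemmecke and Schultz (2003) and Aschenbrenner and Hemmecke (2007) proved that the Graver elements of stochastic programs are assembled from finitely many pieces, independently of the number of scenarios. Ripple multipliers are now also called circuit imbalances; see Ekbatani, Natura, and Végh (2022).

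Submodularity and L-convexity are standard *sufficient* conditions for structure to pass through an expectation (Topkis 1978, Murota 2003, Zipkin 2008). Sums of M-convex functions, which model substitutes, are known not to be M-convex in general (Murota 2003). Our results are converses, valid for each individual constraint matrix. Lemma 5 below is a form of Brylawski's (1975) gluing along a modular flat, and the last step in the proof of Theorem 1 is the classical maximality of the complete graph among unimodular systems (Heller 1957). The obstruction in Lemma 9 is the graph $K_{2,3}$ of the theory of outerplanar graphs (Chartrand and Harary 1967).

**2. Notation and preliminaries.** The deterministic problem is
$$\min\Big\{\sum_{j=1}^n c_j(x_j): Ax=b\Big\},$$
with convex costs that may take the value $+\infty$. The null space of $A$ is $N(A)$.

A nonzero vector of a subspace of $\mathbb R^n$ is *elementary* if its support is minimal. Equivalently, the vectors of the subspace that vanish wherever it does form a line. Every vector of the subspace is a sum of elementary vectors that conform to it in sign (Rockafellar 1984, Chapter 10).

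The *ripple multiplier* $M_{ki}$ is the largest $|e_i|$ over the elementary vectors $e$ of $N(A)$ with $e_k=1$, and is zero if there are none. Variables $i$ and $j$ are *complements* if $e_ie_j\ge0$ for all elementary $e$, and *substitutes* if $e_ie_j\le 0$ for all elementary $e$.

A subspace is *connected* if it is not a direct sum of subspaces supported on two complementary nonempty sets of coordinates. Every subspace is the direct sum of its connected *components*, and its orthogonal complement has the same components (Oxley 2011). We call $A$ connected if $N(A)$ is.

*Scenario trees.* Each variable has a stage $\tau(j)\in\{1,\dots,T\}$, and every stage is used. A scenario tree has its root at level 1 and all its leaves at level $T$. The *extensive form* has a copy of $x_j$ at every node of level $\tau(j)$, and imposes the equations $Ax=b$ along every path from the root to a leaf. Costs, bounds and right-hand sides may be random, but $A$ is not. The expected cost is separable, so the extensive form is monotropic. Its elementary vectors depend only on $A$, $\tau$ and the tree. When $T=2$ and there are $K$ leaves, we speak of the *$K$-scenario problem*.

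*Unimodular lists.* Let $V$ be the space of linear forms on $N(A)$, and regard each $x_j$ as a member of $V$. A finite list of vectors is *unimodular* if all bases of its span that are chosen from the list have the same determinant up to sign. We use the following standard facts (see Schrijver 1986, Oxley 2011).

- **(U1)** A list is unimodular if and only if, modulo each hyperplane of its span that is spanned by members, its nonzero members are equal up to sign.
- **(U2)** Unimodularity is preserved by passing to a sublist and by factoring out the span of a sublist. All bases chosen from a unimodular list generate the same lattice, and its minimal linear dependencies can be scaled to have coefficients $\pm1$.
- **(U3)** If $\mathcal H$ is unimodular and $f$ lies in its span, then $\mathcal H\cup\{f\}$ is unimodular as soon as it passes the test in (U1) for the hyperplanes spanned by members of $\mathcal H$.
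- **(U4)** The pairwise differences of affinely independent points form a unimodular list.

The hyperplanes spanned by members of $(x_1,\dots,x_n)$ correspond to the elementary vectors of $N(A)$. By (U1), this list is unimodular exactly when all ripple multipliers are zero or one. We then call the problem *unimodular*.

*Two-stage systems.* A two-stage system consists of a list $\mathcal E$ spanning a subspace $X\subseteq V$, and a list $\mathcal R=(f_j:j\in R)$ spanning $V$ modulo $X$. Let $V^K$ be formed from $K$ copies of $V$ by identifying their copies of $X$. The *$K$-fold list* consists of $\mathcal E$ and the $K$ copies of $\mathcal R$. If $\mathcal E$ and $\mathcal R$ are the first- and second-stage variables, this is the list of variables of the $K$-scenario problem.

Put
$$Z=\Big\{z\in\mathbb R^R:\sum_j z_jf_j\in X\Big\},\qquad g(z)=\sum_j z_jf_j .$$
For $F\subseteq R$, let $Z(F)$ be the set of vectors of $Z$ supported in $F$. The components of $Z$ are the *blocks*. The forms $g(z)$, with $z$ elementary in $Z$, are the *induced forms*. Whenever $\mathcal R$ is unimodular modulo $X$, we scale such $z$ to have entries $0,\pm1$ and call them *circuits*.

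In matrix terms, write $A=[A_1\ A_2]$ and $x=(x^1,x^2)$. Then $Z$ is the row space of $A_2$, the blocks are the components of $A_2$, and $g(wA_2)=-wA_1x^1$.

Suppose we select the forms indexed by $F_k$ in scenario $k$, for each $k$, and let $W\subseteq V^K$ be their span. The copies of $V$ are independent modulo $X$, so
$$W\cap X=g(Z(F_1))+\dots+g(Z(F_K)).\tag{1}$$

**3. Qualitative properties under uncertainty.** We say that a block *has potentials* if there are affinely independent $\theta_0,\dots,\theta_r\in X$ such that its nonzero induced forms are exactly the differences $\theta_a-\theta_b$, $a\ne b$.

**Theorem 1 (Three Scenarios).** *For a two-stage system the following are equivalent.*

*(a) The $K$-fold list is unimodular for every $K$.*

*(b) The 3-fold list is unimodular.*

*(c) $\mathcal R$ is unimodular modulo $X$, every block has potentials, and $\mathcal E$ together with the potential differences of all blocks is unimodular.*

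The number three is best possible; see §5.2.

**Remark 1 (Recourse costs).** Under (c), let $\Phi(\theta)$ be the least cost of the variables of a block, as a function of the values of its potentials. This function is convex, and is unchanged when a constant is added to all potentials. It is also submodular, and hence L-convex.

To see this, note that the variables of the block and its potential differences form a unimodular list, by (U4) and Lemma 5 below. Take feasible points over $\theta$ and $\theta'$, and decompose their difference conformally in these coordinates. By (U1), each piece changes the potentials by at most two distinct amounts. By conformality, the set that it raises more is an upper level set of $\theta'-\theta$. Some combination of the pieces, with coefficients in $[0,1]$, therefore changes the potentials by $(\theta'-\theta)^+$, up to a constant. Add it to the first point and subtract it from the second. This gives feasible points over $\theta\vee\theta'$ and $\theta\wedge\theta'$ whose total cost is no greater.

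For more stages, let $V_s$ be the span of the variables of stage at most $s$, with $V_0=0$. Let $\mathcal R_T$ be the list of variables of stage $T$. If $s\ge2$ and $\mathcal R_s$ is unimodular modulo $V_{s-1}$, let $\mathcal R_{s-1}$ consist of the variables of stage $s-1$ and the forms that $\mathcal R_s$ induces in $V_{s-1}$.

**Theorem 2 (Scenario Trees).** *For any $A$ and $\tau$ the following are equivalent.*

*(a) The extensive form is unimodular on every scenario tree.*

*(b) It is unimodular on the tree in which every nonleaf node has three children.*

*(c) For $s=T,\dots,1$, the list $\mathcal R_s$ is unimodular modulo $V_{s-1}$.*

*When these conditions hold, every block of every $\mathcal R_s$, $s\ge2$, has potentials. For rational $A$ the conditions can be tested in time polynomial in the size of $A$, with $T$ and $\tau$ part of the input.*

**Remark 2 (Total unimodularity).** Consider a staged system of inequalities $Bx\le b$ in which no row involves variables of a later stage. Give each slack variable the stage of its row. The resulting problem is unimodular on a tree exactly when the extensive form of $B$ on that tree is totally unimodular. Theorem 2 thus characterizes the matrices $B$ for which this holds on all trees.

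We turn to signs. Three first-stage variables *act independently* on a block if its induced forms span a three-dimensional space when the other first-stage variables are set to zero. If $A_2$ is connected and has full row rank, this just means that their columns are linearly independent.

**Theorem 3 (Substitutes and Complements).** *Let $T=2$, and let $A_2$ have full row rank.*

*(a) Three first-stage variables that act independently on some block are not pairwise substitutes in the two-scenario problem.*

*(b) If $A_2$ is connected and the columns of $A_1$ are linearly independent, the following are equivalent:*

- *(i) for every $K$, any two first-stage variables are substitutes or complements in the $K$-scenario problem;*
- *(ii) this holds for $K=2$;*
- *(iii) after the signs of some first-stage variables are reversed, they are pairwise complements in the deterministic problem.*

**Remark 3 (Need for independence).** Under the single constraint $x_1+x_2+x_3+x_4=b$, with only $x_4$ in the second stage, the first three variables are pairwise substitutes for every $K$.

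**4. Potentials of a recourse block.** We first record what can be achieved by fixing variables in different scenarios. A *first-stage direction* is a nonzero linear functional $u$ on $X$.

**Lemma 4.** *If $u$ is the first-stage part of an elementary vector of the $K$-scenario problem, then $\ker u$ is spanned by members of $\mathcal E$ and induced forms. Conversely, if $\ker u$ is spanned by members of $\mathcal E$ and at most $K$ induced forms, then $u$ is such a part.*

**Proof.** An elementary vector is a functional on $V^K$ whose kernel is spanned by members of the $K$-fold list. The first assertion follows from (1), since each $Z(F_k)$ is spanned by elementary vectors.

For the converse, let the induced forms be $g(z^k)$. Enlarge the support of $z^k$ to a set $F_k$ that spans $V$ modulo $X$ and has $Z(F_k)=\mathbb Rz^k$. In each unused scenario let $F_k$ be a basis modulo $X$. These forms and the given members of $\mathcal E$ span a subspace that maps onto $V^K/X$. By (1), it meets $X$ in $\ker u$. It is therefore a hyperplane, and it defines the required elementary vector. □

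**Lemma 5.** *If $\mathcal R$ is unimodular modulo $X$, and $\mathcal E$ together with the induced forms is unimodular, then every $K$-fold list is unimodular.*

**Proof.** A basis of $V^K$ chosen from the list contains, in each scenario $k$, a set $B_k$ that is a basis of $V$ modulo $X$. Every other recourse form of that scenario in the basis makes a circuit with members of $B_k$. Adding signed copies of those members turns it into an induced form without changing the determinant. The determinant now factors into $K$ determinants in $V/X$, and one determinant in $X$ made of members of $\mathcal E$ and induced forms. The absolute value of each factor is independent of the basis. □

**4.1. Connected subspaces.** The next two lemmas do not require unimodularity.

**Lemma 6.** *Let $\varphi$ and $\psi$ be nonzero linear maps defined on a connected subspace $Y$. Then some elementary vector $z$ of $Y$ has $\varphi(z)\ne0$ and $\psi(z)\ne0$.*

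**Proof.** Choose a set $I$ of coordinates that parametrizes $Y$. For $i\in I$, let $z^i\in Y$ equal 1 at $i$ and 0 on the rest of $I$. Join two elements of $I$ when the supports of their vectors meet. This graph is connected, since $Y$ is.

Take a shortest path $i_0,\dots,i_k$ from $\{i:\varphi(z^i)\ne0\}$ to $\{i:\psi(z^i)\ne0\}$. For $l=1,\dots,k$, choose a coordinate $j_l$ in the supports of both $z^{i_{l-1}}$ and $z^{i_l}$. Since the path is shortest, no other vector of the path is nonzero at $j_l$.

The vectors of $Y$ that vanish at $j_1,\dots,j_k$, and on $I$ outside the path, therefore form a line. It is spanned by an elementary vector $z=\sum_l\lambda_lz^{i_l}$ with all $\lambda_l\ne0$. Again because the path is shortest, $\varphi(z)=\lambda_0\varphi(z^{i_0})$ and $\psi(z)=\lambda_k\psi(z^{i_k})$. □

**Lemma 7.** *Let $B$ be a block and $\gamma$ a nonzero linear map on $Z(B)$. There is $F\subseteq B$ such that $Z(F)$ is connected in $\mathbb R^F$ and $\gamma$ maps $Z(F)$ bijectively onto $\gamma(Z(B))$.*

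**Proof.** Start with the support $F$ of an elementary vector on which $\gamma$ is nonzero. Suppose that $Z(F)$ is connected, that $\gamma$ is injective on it, and that $\gamma(Z(F))\ne\gamma(Z(B))$. We enlarge $F$.

Let $\bar Z$ be the projection of $Z(B)$ on the coordinates $B\setminus F$, and write $\bar z$ for the projection of $z$. The kernel of this projection is $Z(F)$, so the maps
$$\varphi(\bar z)=\gamma(z)\bmod\gamma(Z(F)),\qquad \psi(\bar z)=z|_F\bmod Z(F)$$
are well defined. Note that $\psi(\bar z)=0$ exactly when $\bar z$, padded with zeros, belongs to $Z$.

Choose a component of $\bar Z$ on which $\varphi\ne0$. If $\psi$ vanished on it, that component would be a direct summand of $Z(B)$, contrary to connectedness. Lemma 6 therefore gives an elementary vector $\bar z$ of $\bar Z$ with $\varphi(\bar z)\ne0$ and $\psi(\bar z)\neq0$.

Let $F'$ be the union of $F$ and the support of $\bar z$. Then $Z(F')=Z(F)+\mathbb Rz$, and $\gamma$ is injective on this space. An elementary vector of $Z(F')$ outside $Z(F)$ has a support that contains $F'\setminus F$. That support meets $F$, because $\psi(\bar z)\ne0$. Thus $Z(F')$ is connected, and we may repeat. □

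**4.2. Proof of Theorem 1.** Lemma 5 gives (c)⇒(a), and (a)⇒(b) is trivial. Throughout this subsection we assume (b). By (U2), $\mathcal E$ is unimodular and $\mathcal R$ is unimodular modulo $X$. Let $\Lambda$ be the lattice generated by $\mathcal E$.

**Lemma 8.** *(a) For any circuits $z^1,z^2,z^3$, the list $\mathcal E\cup\{g(z^1),g(z^2),g(z^3)\}$ is unimodular.*

*(b) For any circuit $z$ and any $F_1,F_2\subseteq R$, the list $\mathcal E\cup\{g(z)\}$ is unimodular modulo $g(Z(F_1))+g(Z(F_2))$.*

*(c) If $g$ is injective on $Z(F)$, then the image of any basis of the lattice $Z(F)\cap\mathbb Z^F$ can be completed to a basis of $\Lambda$ by members of $\mathcal E$.*

**Proof.** In one scenario, factor out all but one of the forms in the support of a circuit $z$. By (1), no nonzero member of $X$ is lost, and the remaining form becomes $\pm g(z)$. Doing this in all three scenarios gives (a), by (U2). Doing it in one scenario, and factoring out $F_1$ and $F_2$ in the other two, gives (b).

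For (c), factor out in one scenario a maximal subset of $F$ that is independent modulo $X$. Each remaining member of $F$ makes a circuit with this subset, and these circuits are a basis of $Z(F)\cap\mathbb Z^F$. Their images are independent, and together with $\mathcal E$ they form a unimodular list. Complete them to a basis of $X$ by members of $\mathcal E$. By (U2), this basis generates $\Lambda$. □

**Lemma 9.** *Let $B$ be a block and $r=\dim g(Z(B))$. There are affinely independent $\theta_0,\dots,\theta_r\in g(Z(B))$ with two properties. Every difference $\theta_a-\theta_b$, $a\neq b$, is induced by $B$. For every $U\subseteq\{0,\dots,r\}$ there is $F_U\subseteq B$ with*
$$g(Z(F_U))=\operatorname{span}\{\theta_a-\theta_b:a,b\in U\}.\tag{2}$$

**Proof.** The cases $r\le1$ are immediate, so let $r\ge2$. Take $F$ from Lemma 7 with $\gamma=g$. Let $\ell_j$, $j\in F$, be the coordinate forms on the $r$-dimensional space $Z(F)$. They form a unimodular list by (U1).

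*Step 1: some minimal dependent set of the $\ell_j$ spans.* Since $Z(F)$ is connected, a minimal dependent set $C$ exists. Suppose that it does not span.

Modulo the span of $C$, choose a component of the remaining forms that contains a nonzero member. Its dependencies modulo $C$ cannot all be true dependencies, for then it would be a component of the original list. It also cannot consist of a single nonzero form, for the same reason. Hence it contains a set $D$, with $|D|\ge2$, that is minimal dependent modulo $C$ and is itself independent.

The dependencies on $C\cup D$ form a two-dimensional space, whose elementary vectors can be scaled to have entries $0,\pm1$. Consequently $C$ splits into nonempty sets $P_1$ and $P_2$ such that, after changes of sign, these dependencies are generated by
$$\sum_{j\in P_1}\ell_j=\sum_{j\in P_2}\ell_j=\sum_{j\in D}\ell_j .$$
If $P_1$ or $P_2$ is a singleton, exchanging it for $D$ gives a larger minimal dependent set, and we repeat. It remains to exclude the case in which all three sets have at least two elements.

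In that case, set to zero all but two coordinates in each of the three sets. Also set to zero a minimal set of further coordinates that completes $C\cup D$ to a spanning set. We obtain a four-dimensional space $Z(F')$. It is described by three pairs of coordinates, subject only to the condition that the three pairs have the same sum.

Let $z^0$ have every pair equal to $(0,1)$. For $a=1,2,3$, let $z^a$ have pair $a$ equal to $(1,-1)$ and the other pairs zero. These four vectors, and all the vectors
$$z^I=z^0+\sum_{a\in I}z^a,\qquad I\subseteq\{1,2,3\},$$
are determined up to scale by their zero coordinates. They are therefore circuits. Moreover $z^0,\dots,z^3$ is a basis of the integer vectors of $Z(F')$.

By Lemma 8(c), the forms $p_a=g(z^a)$, $0\le a\le3$, together with some sublist $\mathcal E_0\subseteq\mathcal E$, are a basis of $\Lambda$. Since $\mathcal E$ generates $\Lambda$, some $h\in\mathcal E$ has integer coefficients $\alpha_0,\dots,\alpha_3$ on $p_0,\dots,p_3$ with $\alpha_0$ odd.

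Given $I$, put $\epsilon_a=-1$ for $a\in I$ and $\epsilon_a=1$ otherwise. Define a functional $u$ on $X$ by
$$u(\mathcal E_0)=0,\qquad u(p_0)=|I|-1,\qquad u(p_a)=\epsilon_a\quad(a=1,2,3).$$
Its kernel is spanned by $\mathcal E_0$ and the three induced forms $g(z^{I'})$ for which $I'$ differs from $I$ in one element. By Lemma 8(a) and (U1), the nonzero values of $u$ on $\mathcal E$ are equal up to sign. Since $u(\Lambda)=\mathbb Z$, it follows that $|u(h)|\le1$. But
$$u(h)=\frac{\alpha_0}{2}+\sum_{a=1}^3\Big(\alpha_a-\frac{\alpha_0}{2}\Big)\epsilon_a .$$
Each of the four terms has absolute value at least $1/2$, and we can choose $I$ so that they all have the same sign. This gives $|u(h)|\ge2$, a contradiction.

*Step 2: the potentials.* Let $\ell_{j_0},\dots,\ell_{j_r}$ be the spanning set of Step 1. After changes of sign its members sum to zero. They identify $Z(F)$ with $\{w\in\mathbb R^{r+1}:\sum_a w_a=0\}$. Write $\delta_a$ for the unit vectors of $\mathbb R^{r+1}$.

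Each $\delta_a-\delta_b$ is determined up to scale by its zero coordinates and has an entry $\pm1$, so it is a circuit. Put $\theta_a=g(\delta_a-\delta_0)$. These points are affinely independent, because $g$ is injective on $Z(F)$. Finally, (2) holds with $F_U=F\setminus\{j_a:a\notin U\}$. □

We now complete the proof of Theorem 1. Start from $\mathcal H=\mathcal E$, and add the differences supplied by Lemma 9 one at a time. Proceed block by block. Within a block, add the forms $\theta_b-\theta_a$, $a<b$, in nondecreasing order of $b$. We claim that $\mathcal H$ stays unimodular.

Let $f=\theta_b-\theta_a$ be the next form, and let $H$ be a hyperplane of $X$ spanned by members of $\mathcal H$. Modulo $H$, every member of $\mathcal H$ equals $0$ or $\pm h$, for some $h\in\mathcal E$. By (U3), it suffices to show the same for $f$.

The points $\theta$ of each completed block take at most two values modulo $H$, since three values would give a difference of $2h$. The same is true of $\theta_0,\dots,\theta_{b-1}$ in the current block. There are two cases.

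- Some form $\theta_b-\theta_{a'}$ that has already been added lies in $H$. Then $f\equiv\theta_{a'}-\theta_a$, which is $0$ or $\pm h$.
- No such form lies in $H$. Then $H$ is spanned by members of $\mathcal E$ and by differences within the classes of equal value, of which each block has at most two. Let $F_1$ be the union, over the blocks, of the sets $F_U$ for the first class, and define $F_2$ likewise for the second. By (2),
$$H=\operatorname{span}(\mathcal E\cap H)+g(Z(F_1))+g(Z(F_2)).$$
Lemma 8(b) and (U2) show that $\mathcal E\cup\{f\}$ is unimodular modulo $H$. Hence $f\equiv0$ or $f\equiv\pm h$.

This proves the claim, so $\mathcal E$ together with all the differences is unimodular.

Now let $f$ be any form induced by a block. The argument of the second case, with all blocks completed, shows that $f$ can also be added. In particular, $f$ and the differences of its own block form a unimodular list. Write $f=\sum_a\beta_a\theta_a$ with $\sum_a\beta_a=0$. Apply (U1) to the hyperplane spanned by the differences within a proper nonempty set $U$ and within its complement. This gives $\sum_{a\in U}\beta_a\in\{0,\pm1\}$ for every such $U$. Thus $\beta$ is integral, with at most one positive and one negative entry, and $f$ is zero or a difference $\theta_a-\theta_b$. This proves (c). □

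**4.3. Proof of Theorem 2.** We allow any *staged list*, by which we mean lists $\mathcal A_s\subseteq V_s$ spanning $V_s$ modulo $V_{s-1}$. To put it on a tree $\mathcal T$, place a copy of $V_s$ at every node of level $s$, glue it along $V_{s-1}$ to the copy at its parent, and collect the copies of the $\mathcal A_s$. When $\mathcal A_s$ consists of the variables of stage $s$, the result is the list of variables of the extensive form.

Let $T\ge2$, and let $\mathcal T'$ be $\mathcal T$ without its leaves. If $\mathcal A_T$ is unimodular modulo $V_{T-1}$, let $\mathcal A'$ be the staged list obtained by deleting $\mathcal A_T$ and adding its induced forms to $\mathcal A_{T-1}$.

Regard the list on $\mathcal T$ as a two-stage system, with the copies at the leaves as recourse. These copies are independent modulo the earlier forms, so each circuit lies in a single copy. The earlier forms and the induced forms thus make up the list $\mathcal A'$ on $\mathcal T'$, up to repetitions. We draw two conclusions.

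1. If $\mathcal A_T$ is unimodular modulo $V_{T-1}$ and $\mathcal A'$ is unimodular on $\mathcal T'$, then $\mathcal A$ is unimodular on $\mathcal T$. This is Lemma 5.
2. Suppose that every leaf of $\mathcal T'$ has three children and that $\mathcal A$ is unimodular on $\mathcal T$. This list is the 3-fold list of the system in which every leaf of $\mathcal T'$ has one child. By Theorem 1, $\mathcal A_T$ is unimodular modulo $V_{T-1}$, its blocks have potentials, and $\mathcal A'$ is unimodular on $\mathcal T'$.

By induction on $T$, the first conclusion gives (c)⇒(a). The second gives (b)⇒(c) and the statement about potentials. The implication (a)⇒(b) is trivial, and the algorithm is given in §5.1. □

**4.4. Proof of Theorem 3.** Since $A_2$ has full row rank, the first-stage variables are a basis of $X$.

(a) Call the three variables $x_1,x_2,x_3$, and suppose that they are pairwise substitutes with two scenarios. Let $\gamma$ be $g$ taken modulo the other first-stage variables. Lemma 7 gives a connected three-dimensional space $Z(F)$ on which $\gamma$ is bijective.

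Some four coordinate forms on $Z(F)$ have every three independent. Indeed, choose a basis $\ell_1,\ell_2,\ell_3$ among the coordinate forms. If another one involves all three, we are done. Otherwise, by connectedness and after renumbering, one form involves just $\ell_1,\ell_2$ and another involves just $\ell_2,\ell_3$. These two, with $\ell_1$ and $\ell_3$, will do.

Scale the four forms so that they sum to zero. As in Step 2 of Lemma 9, we obtain affinely independent $\theta_0,\dots,\theta_3$ whose differences are images under $\gamma$ of elementary vectors. Write
$$x_k=\sum_{a=0}^3\beta_{ka}\theta_a,\qquad \sum_a\beta_{ka}=0\qquad(k=1,2,3).$$
The rows $\beta_1,\beta_2,\beta_3$ are linearly independent.

There are seven *splits* of $\{0,1,2,3\}$ into a proper nonempty set $U$ and its complement. Four of them separate a singleton, and three are even. For each split, consider the direction that raises the potentials in $U$ by one relative to the others. Its kernel is spanned by two differences. By Lemma 4, it is the first-stage part of an elementary vector with two scenarios. It changes $x_k$ by $\beta_k(U)=\sum_{a\in U}\beta_{ka}$. Hence
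$$\beta_k(U)\beta_l(U)\le0\qquad(k\ne l).\tag{3}$$
Three nonzero numbers cannot have pairwise negative products, so every split is annihilated by some row.

Call a row a *root* if it has exactly two nonzero entries. A root annihilates exactly three splits. A row that is not a root annihilates at most two, and if it annihilates a singleton split then it annihilates no other.

Two root rows cannot have disjoint supports $\{a,b\}$ and $\{c,d\}$, since (3) would fail for $U=\{a,c\}$ or for $U=\{a,d\}$. The rows are independent, so three root rows cannot form a triangle. There is therefore an index $a$ that lies in the support of every root row.

The split $\{a\}$ must then be annihilated by a row that is not a root, and this row annihilates nothing else. The other two rows must annihilate the remaining six splits. They are thus roots with no annihilated split in common. But roots with supports $\{a,b\}$ and $\{a,c\}$ both annihilate the fourth singleton. This contradiction proves (a).

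(b) Clearly (i) implies (ii). Assume (ii). For any two first-stage variables, Lemma 6 gives an induced form that involves both. Apply Lemma 4 to this form and the other first-stage variables. We get an elementary vector in which both variables are nonzero. So each pair has a well-defined sign, positive for complements and negative for substitutes.

If the three signs of some triple had a negative product, reversing at most one variable would make them all negative, contrary to (a). Hence every triple has a positive product. Reverse the substitutes of one fixed variable. All pairs then become complements with two scenarios. Any elementary vector of $N(A)$ with nonzero first-stage part remains elementary when it is repeated in both scenarios, so (iii) follows.

The implication (iii)⇒(i) is the usual argument of lattice programming. Reverse the signs, and suppose that an elementary vector of the $K$-scenario problem has a first-stage part $u$ with entries of both signs. Decompose it conformally in $N(A)$, separately in each scenario. Every piece has a nonnegative or a nonpositive first-stage part. In every scenario, the pieces of the first kind add up to a vector with first-stage part $u^+$. These sums form a nonzero null vector of the $K$-scenario problem with strictly smaller support, which is impossible. □

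**5. Computations and applications.**

**5.1. Recognition.** Total unimodularity can be tested in polynomial time (Seymour 1980; Schrijver 1986, Chapter 20). The same is therefore true of unimodularity of a rational list, once it is expressed in one of its bases.

For $s=T,\dots,2$, form the two-stage system whose earlier forms are the variables of stages below $s$ and whose recourse list is $\mathcal R_s$. Test its 3-fold list. If the test fails, answer no. Otherwise compute the potentials of each block, and hence $\mathcal R_{s-1}$. Finally, test $\mathcal R_1$.

If all tests succeed, condition (c) of Theorem 2 holds. Conversely, suppose that condition (a) holds. Conclusion 2 of §4.3 shows that each successively truncated staged list is unimodular on every tree. This includes the path with three leaves attached to its end, so all tests succeed.

The constructions in Lemmas 6, 7 and 9 use only linear algebra and shortest paths. Each repetition increases a dimension or the size of $C$, so the potentials are found in polynomial time.

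It remains to bound the size of the lists. A block with one element passes on at most one form. A larger block accounts for at least one dimension of $V_s/V_{s-1}$, so there are at most $n$ such blocks over all stages. Each contributes $O(n^2)$ differences. All lists therefore have $O(n^3)$ members. By Theorem 1(c), the new forms have coefficients $0,\pm1$ in a basis chosen from the earlier variables. This completes the proof of Theorem 2.

**5.2. Placing stock in a network.** Let $G$ be a directed graph whose underlying graph is 2-connected, and let $k\ge2$ of its nodes be *terminals*. The first-stage variables are the supplies $y_v$ at the terminals, the second-stage variables are the arc flows, and the constraints are the conservation equations.

Call a cyclic order of the terminals *uncrossed* if there are no terminals $a,b,c,d$, in that order, with node-disjoint undirected paths from $a$ to $c$ and from $b$ to $d$. For example, if $G$ is planar and the terminals lie on one face, their order around that face is uncrossed.

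**Corollary 10.** *The $K$-scenario problem is unimodular for all $K$ if and only if the terminals have an uncrossed cyclic order. In that case, two supplies are substitutes for all $K$ exactly when their terminals are consecutive. If every node is a terminal, the condition is that $G$ be outerplanar.*

**Proof.** The space $X$ has dimension $k-1$, and the only relation among the supplies is $\sum_v y_v=0$. The space $Z$ is the cut space of $G$, so there is one block. Its circuits are the cuts with two connected sides, and such a cut induces the total supply on one side. Two disjoint paths can always be extended to the two sides of such a cut. Hence an order is uncrossed exactly when all these cuts divide the terminals into intervals.

Given an uncrossed order, every supply and every induced form is a difference of partial sums of the $y_v$. By (U4) and Lemma 5, the problem is unimodular for all $K$.

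Conversely, suppose that it is, so that the block has potentials. Each $y_v$ is induced by the cut around $v$. There are therefore $k$ potentials, and each $y_v$ is a difference of two of them. Since the only relation is $\sum_v y_v=0$, these differences form a directed Hamiltonian cycle on the potentials. Number the terminals along this cycle, so that $y_v=\theta_v-\theta_{v-1}$ with indices modulo $k$. Every nonzero induced form is then the total supply of an interval, and so the order is uncrossed.

By Lemma 4, the first-stage parts of elementary vectors, over all $K$, are the directions in which the potentials take two values. In such a direction, $(\theta_v-\theta_{v-1})(\theta_w-\theta_{w-1})\le0$ if $v$ and $w$ are consecutive. If they are not, the four potentials are distinct and the product can be positive.

Finally, suppose that all nodes are terminals. An uncrossed order gives a drawing of $G$ in a disc, with the nodes on the boundary and no crossing edges. Conversely, the order around the outer face of an outerplanar drawing is uncrossed. □

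This model also shows that two scenarios do not suffice in Theorems 1 and 2. Take $G=K_4$, with all nodes as terminals. The example in §1 shows that the three-scenario problem is not unimodular.

With two scenarios, the proof of Lemma 5 reduces every determinant to that of three forms. Each of these is a supply or is induced by a fundamental cut of one of two spanning trees. Among the seven cut forms, the only triple whose determinant is not $0$ or $\pm1$ is, up to signs,
$$y_1+y_2,\qquad y_1+y_3,\qquad y_2+y_3 .$$
This triple uses all three even splits. A tree on four nodes has at most one even fundamental cut, so the triple cannot occur. The two-scenario problem is therefore unimodular.

**5.3. One decision at a time.** When information may arrive after every single degree of freedom, the potentials of the different blocks merge into one system. The following statement is close to Ziegler's (1991) theorem that a supersolvable binary matroid without a Fano submatroid is graphic.

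**Corollary 11.** *Suppose that $\dim V_s\le\dim V_{s-1}+1$ for all $s$. The extensive form is unimodular on every tree if and only if $V$ has a basis $\pi_1,\dots,\pi_d$ with two properties: each $V_s$ is spanned by an initial segment of the basis, and every variable has the form $\pi_k-\pi_l$, where $\pi_0=0$.*

**Proof.** Given such a basis, its copies and $\pi_0$ are affinely independent on any tree, and every variable is a difference of two of them. Now use (U4).

Conversely, assume condition (c) of Theorem 2. We construct the basis by induction on $s$, so that every member of $\mathcal R_s$ is a difference. A member that lies in $V_{s-1}$ is induced by a one-element circuit, and is thus already a difference.

If $V_s\ne V_{s-1}$, change the signs of the other members so that they are congruent modulo $V_{s-1}$, and remove repetitions. Call them $f_1,\dots,f_p$. Each $f_i-f_j$, $i\ne j$, is induced, and so is a difference of earlier potentials.

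View the forms $f_i-f_1$, $i\ge2$, as arcs between potentials. Any two of them differ by an arc, so they share their head or share their tail. It follows that all of them share a head or all of them share a tail. Hence there are a sign $\epsilon$ and indices $k_i$ with
$$f_i-f_1=\epsilon(\pi_{k_1}-\pi_{k_i})\quad\text{for all } i,$$
which is trivially true if $p=1$. Take $\pi=\epsilon f_1+\pi_{k_1}$ as the new basis vector. Then $\epsilon f_i=\pi-\pi_{k_i}$ for all $i$. □
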